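# Nonparametric estimation of time-changed Lévy models without independence of the clock

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_t=Z_{\tau(t)}$, where $Z$ is a Lévy process and $\tau(t)=\int_0^t r(u)du$. We observe $X$ on a deterministic partition of $[0,T]$ with mesh $\delta$. We assume nothing about the joint law of $Z$ and $r$, so the clock may anticipate $Z$. Suppose that $r$ is bounded and $1/2$-Hölder in mean square and that its time averages converge to a constant. Then the usual estimators of $\int\varphi\,d\nu$ remain consistent for bounded continuous $\varphi$ that are $o(x^2)$ at the origin. If $Z$ has finite variance, the error of the realized variance is $O_P(T\delta^{1/6})$, uniformly over couplings. For regular sampling this order is attained when $Z$ has a Brownian part and $r$ is driven by a nondegenerate ergodic diffusion. In that case, given four moments of $Z$, the central limit theorem for the realized variance holds for all couplings if and only if $T\delta^{1/3}\to0$. Finally, for Brownian $Z$, $n$ equally spaced observations on $[0,1]$, and rates bounded away from $0$ and $\infty$ with the Brownian modulus of continuity, the minimax risk for $\tau(1)$ is $n^{-1/3}$ up to logarithmic factors.

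**AMS 2000 subject classifications:** 60G51; 60F05; 62M05; 62C20.

**Keywords and phrases:** time-changed Lévy processes, anticipating clocks, realized variance, couplings, chaining, minimax rates.

## 1. Introduction

A convenient way to give a jump model stochastic volatility is to run it on a random clock [4, 5]. One takes a Lévy process $Z$ with triplet $(b,\sigma^2,\nu)$ and a nonnegative activity rate $r$, and models the log price by
$$X_t:=Z_{\tau(t)},\qquad \tau(t):=\int_0^t r(u)\,du. \tag{1.1}$$
Given observations at times $\pi:0=t_0<\dots<t_n=T$ with mesh $\delta$, the integral $\beta(\varphi):=\int\varphi\,d\nu$ is estimated by
$$\hat\beta^\pi(\varphi):=\frac1T\sum_{k=1}^n\varphi(\Delta_kX),\qquad \Delta_kX:=X_{t_k}-X_{t_{k-1}}. \tag{1.2}$$
For $\varphi(x)=x^2$ the sum is the realized variance $V_\pi$. Figueroa-López [10] proved that (1.2) is consistent, up to the mean $\bar\zeta$ of the rate, when $r$ is an ergodic diffusion *independent of $Z$*. Central limit theorems for that model are given in [10, 11].

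Independence is used there to condition on the clock. It is acknowledged in [10] as a limitation, and common driving factors for $r$ and $Z$ are suggested as a way forward. That suggestion, however, leads outside the reach of martingale methods. If the equation for $r$ is driven by the Brownian part of $Z$, the times $\tau(t)$ are in general not stopping times, and $X$ need not be a semimartingale [9]. One cannot argue uniformly over all partitions either, since partitions chosen after seeing a Brownian path can produce any prescribed quadratic variation [7].

We ask what independence is worth. Fix the law of $Z$ and the law of $r$, and allow *every coupling* of the two. Is (1.2) still consistent, and how large can its error be? Our standing assumption concerns the law of $r$ alone:
$$\|r(t)\|_2\le L,\qquad \|r(t)-r(s)\|_2\le L|t-s|^{1/2},\qquad s,t\ge0. \tag{1.3}$$
It holds for the Cox–Ingersoll–Ross and Ornstein–Uhlenbeck clocks of [10]. The answers are as follows.

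(i) *Consistency does not need independence.* Suppose that $\tau(T)/T\to\bar\zeta$ and that $\varphi$ is bounded and $\nu$-a.e. continuous, with $\varphi(0)=0$ and $\varphi(x)/x^2\to\kappa$ at the origin. Then, for every Lévy process and every coupling,
$$\hat\beta^\pi(\varphi)\xrightarrow{\ \mathbb P\ }\bar\zeta\,\breve\beta(\varphi),\qquad \breve\beta(\varphi):=\kappa\sigma^2+\beta(\varphi),$$
as $T\to\infty$ and $\delta\to0$, with no relation between the two.

(ii) *The rate does.* If $\mathbb EZ_1^2<\infty$, then uniformly over couplings
$$V_\pi-[Z]_{\tau(T)}=O_P(T\delta^{1/6}). \tag{1.4}$$
For regular sampling, this order is attained whenever $\sigma>0$ and $r$ is driven by a nondegenerate ergodic diffusion. By comparison, for centered $Z$ and an independent clock the error is $O_P((T\delta)^{1/2})$.

(iii) *The sampling condition is $T\delta^{1/3}\to0$.* In the setting in which (1.4) is attained, and with $\mathbb EZ_1^4<\infty$, this is necessary and sufficient for the central limit theorem for $V_\pi$ to hold under all couplings. Thus $n\gg T^4$ observations are needed.

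(iv) *The realized variance is no longer rate optimal.* Let $Z$ be a Brownian motion observed through (1.1) at the times $i/n\le1$. Over all couplings with rates that are bounded away from $0$ and $\infty$ and have the Brownian modulus of continuity, the minimax risk for $\tau(1)$ is $n^{-1/3}$ up to logarithms. A pre-averaging estimator attains this, although there is no observation noise.

The exponent in (1.4) has a simple heuristic explanation. Over a time $\ell$, the clock departs from a straight line by about $\ell^{3/2}$. Hence once in every period $\ell=\delta^{2/3}$ it is free to shift the sampling grid by a fraction of a step. Such a period contains $\delta^{-1/3}$ observations, so the shift changes the realized variance by about $\delta^{5/6}$. A clock that looks ahead can make each of these $T\delta^{-2/3}$ changes positive.

Earlier results cover semimartingales [12] and sampling at stopping times [16, 18]. For Brownian motion, Dudley [8] treats deterministic partitions. Cont and Das [6] prove invariance of quadratic variation under a roughness condition, which they verify for Brownian paths along a partition sequence fixed in advance. Closest in spirit is the work of Adler and Pyke [1], on convergence of Gaussian quadratic variations uniformly over families of curves. We know of no earlier rates, or lower bounds, over couplings. Our proof of (1.4) combines Ossiander's adaptive truncation [17] with the use of Shannon entropy to control data-dependent choices, as in [2, 19].

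Section 2 proves (1.4) and consistency. Section 3 constructs the unfavorable couplings, Section 4 deduces (iii), and Section 5 treats the minimax problem. Two auxiliary lemmas are proved in the appendices.

## 2. Estimation of integrals of the Lévy measure under an arbitrary coupling

In this section $r\ge0$ is a measurable process satisfying (1.3) and defined on the same space as $Z$. Partitions are deterministic, with $T\ge1$ and $\delta\le1$. We put $\tau_k:=\tau(t_k)$ and call $[\tau_{k-1},\tau_k]$ the $k$th *cell*. By (1.3),
$$\mathbb E\sum_k(\Delta_k\tau)^2\le L^2T\delta. \tag{2.1}$$
Until Theorem 2.4 we assume $\mathbb EZ_1^2<\infty$, and $C$ denotes constants depending only on $L$ and $\mathbb EZ_1^2$. Write $Z_t=M_t+\mu t$ with $M$ centered, and define
$$q(a,a'):=(M_{a'}-M_a)^2-([M]_{a'}-[M]_a)=2\int_a^{a'}(M_{u-}-M_a)\,dM_u.$$
Then
$$V_\pi-[Z]_{\tau(T)}=\sum_kq(\tau_{k-1},\tau_k)+2\mu\sum_k(M_{\tau_k}-M_{\tau_{k-1}})\Delta_k\tau+\mu^2\sum_k(\Delta_k\tau)^2. \tag{2.2}$$
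For an interval $I$, let $F(I)^2$ be the supremum of $\sum_jq(a_j,a_j')^2$ over finite families of non-overlapping subintervals of $I$. Lemma A.1 shows that $\mathbb EF(I)^2\le C|I|^2$. Fix $S\ge T$ and set $q_k:=q(\tau_{k-1}\wedge S,\tau_k\wedge S)$.

We first dispose of long cells.

**Lemma 2.1.** *For every $G>0$,* $\ \mathbb E\sum_k|q_k|\mathbf 1_{\{\Delta_k\tau>G\}}\le CS(\delta/G)^{1/2}$.

*Proof.* By (2.1), the expected number of cells with length in $(G,2G]$ is at most $L^2T\delta/G^2$. The part of such a cell in $[0,S]$ lies in one of the intervals $I_j=[2jG,(2j+4)G]\cap[0,S]$. So the sum of $q_k^2$ over these cells is at most $\sum_jF(I_j)^2$, which has mean at most $CSG$. Apply the Cauchy–Schwarz inequality, and sum over $G,2G,4G,\dots$ □

The next lemma measures the information carried by the clock. We write $\mathsf H$ for Shannon entropy.

**Lemma 2.2.** *There are successively finer discrete functions $A_\eta$, $\eta=1,\frac12,\frac14,\dots$, of the path $\tau|_{[0,T]}$ such that $\mathsf H(A_\eta)\le CT\eta^{-2/3}$, and any two paths with the same value of $A_\eta$ are within uniform distance $\eta$.*

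*Proof.* Let $\ell=\eta^{2/3}$. For a dyadic subinterval $I=[x,y]$ of $[0,T]$ of length $l$, put
$$c_I:=\tau\big(\tfrac{x+y}2\big)-\tfrac12\big(\tau(x)+\tau(y)\big),\qquad \eta_l:=c\,\eta\min(l/\ell,\ell/l)^{1/4}.$$
Let $s_I$ be $c_I/\eta_l$ rounded towards zero. Record all the $s_I$, together with $\lfloor\tau(T)/(c\eta)\rfloor$. By the Faber–Schauder expansion, paths with the same record differ by at most $c\eta+2\sum_l\eta_l$. This is at most $\eta$ if the absolute constant $c$ is small.

By (1.3), $\|c_I\|_2\le Ll^{3/2}$. Hence $\mathbb Es_I^2$ is at most $C(l/\ell)^{5/2}$ for $l\le\ell$, and at most $C(l/\ell)^{7/2}$ for $l>\ell$. In particular, almost surely only finitely many $s_I$ are nonzero.

Comparison with a two-sided geometric law shows that an integer variable with second moment at most $x$ has entropy at most $C\min(x^{1/2},x^{1/7})$. The entropy of the record is therefore at most
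$$C(T/\eta)^{2/7}+C\sum_{l\le\ell}\frac Tl\Big(\frac l\ell\Big)^{5/4}+C\sum_{l>\ell}\frac Tl\Big(\frac l\ell\Big)^{1/2}\le \frac{CT}\ell.$$
Let $A_\eta$ consist of the records at all precisions from $1$ down to $\eta$. Their entropy bounds form a geometric sum. □

**Theorem 2.3.** *Suppose that $\mathbb EZ_1^2<\infty$ and that (1.3) holds. For every coupling of $Z$ and $r$, every partition with $T\ge1$ and $\delta\le1$, and every $S\ge T$,*
$$\mathbb E\Big[\big|V_\pi-[Z]_{\tau(T)}\big|\,\mathbf 1_{\{\tau(T)\le S\}}\Big]\le CS\delta^{1/6}.$$
*Since $\mathbb P(\tau(T)>KT)\le L^2/K^2$, the bound (1.4) follows.*

*Proof.* It suffices to prove
$$\mathbb E\Big|\sum_kq_k\Big|\le CS\delta^{1/6}. \tag{2.3}$$
Indeed, on $\{\tau(T)\le S\}$ we have $\sum_k(M_{\tau_k}-M_{\tau_{k-1}})^2\le[M]_S+|\sum_kq_k|$. By (2.1) and Cauchy–Schwarz, the last two terms of (2.2) then contribute at most $CS\delta^{1/2}$.

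*Step 1: classes and sites.* Below, $G$ and $\eta$ are powers of $1/2$, and $G_*$ is the largest one not exceeding $\delta^{2/3}$. Choose one path for each value of $A_G$, and let $\tau^G$ be the path chosen for the value that occurs.

The *class* of a cell of positive length is the largest $G\le G_*$ such that $\Delta_k\tau^G\ge4G$. Whether a cell has class $G$ is determined by $A_G$. Such a cell satisfies $\Delta_k\tau\ge2G$ and, if $G<G_*$, also $\Delta_k\tau<12G$. By Lemma 2.1, class $G_*$ contributes at most $CS\delta^{1/6}$ to (2.3).

Fix $G<G_*$. Say that a cell of class $G$ occupies the *site* $i=\lfloor\tau^G(t_{k-1})/G\rfloor$. Distinct cells of this class occupy distinct sites. The part of the cell in $[0,S]$ lies in
$$W_i:=[(i-1)G,(i+14)G]\cap[0,S].$$
Put $f_i=q_k$ if cell $k$ occupies site $i$, and $f_i=0$ if the site is empty. Only the sites $i\le S/G+1$ matter.

The variable $f_i$ is a function of the clock and of the increments $\omega_i$ of $M$ on $W_i$. It has mean zero when the clock is replaced by a fixed path. In each residue class modulo $15$ the $\omega_i$ are independent, so we may apply Lemma B.1 to each residue class.

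At level $0$ of that lemma we use $D_{i,0}=2F(W_i)$, which gives $v_0=CSG$. Let $n_G$ be the expected number of cells of class $G$. Since $\mathbb E\tau(T)\le LT$, and by (2.1),
$$n_G\le CT\min(1/G,\ \delta/G^2).$$
For $\eta\le G$, the variable $A_\eta$ determines which cell occupies each site, and it locates the endpoints of that cell to within $\eta$. By Lemma A.1(ii), a level built on $A_\eta$ therefore admits the parameters
$$v=Cn_GG\eta,\qquad h=CT\eta^{-2/3}. \tag{2.4}$$

*Step 2: the classes $G\le\delta$.* Use the levels $A_G,A_{G/2},\dots$ Lemma B.1 and (2.4) give
$$\mathbb E\Big|\sum_if_i\Big|\le C(SG\cdot TG^{-2/3})^{1/2}+CT\sum_{\eta\le G}\eta^{1/6}\le CSG^{1/6}.$$
The sum over $G\le\delta$ is at most $CS\delta^{1/6}$.

*Step 3: the classes $\delta<G<G_*$.* These cells are rare, and we insert a level that locates them roughly. Group the sites into runs of $m=\lceil\delta^{-1/2}\rceil$ consecutive ones. Let $A'$ be the set of runs that contain an occupied site. It is a function of $A_G$. There are at most $CS\delta^{1/2}/G$ runs, so we may take $h_1=CS\delta^{1/2}/G$. We claim that
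$$\mathbb E|A'|\le CT\delta^{3/2}/G^2. \tag{2.5}$$

Divide $[0,T]$ into equal intervals $I$ with length between $\delta^{1/2}/2$ and $\delta^{1/2}$. Let $\bar r_I$ be the average of $r$ on $I$, and put $R=G/\delta$.

- If $\bar r_I>R$, the cells with $t_{k-1}\in I$ occupy sites in at most $C(\bar r_I/R+1)\le C\bar r_I^2/R^2$ runs. The expected total over $I$ is at most $CT\delta^{-1/2}R^{-2}$.
- If $\bar r_I\le R$, a cell of class $G$ with $t_{k-1}\in I$ satisfies $\Delta_k\tau-(t_k-t_{k-1})\bar r_I\ge G$. By (1.3), the left side has second moment at most $C(t_k-t_{k-1})\delta^{3/2}$. So the expected number of such cells is at most $CT\delta^{3/2}/G^2$.

This proves (2.5). Take $D_{i,1}=D_{i,0}$ on the runs in $A'$, and $D_{i,1}=0$ elsewhere. Then we may use $v_1=CT\delta$, because $mG^2\,\mathbb E|A'|\le CT\delta$. With the levels $A',A_G,A_{G/2},\dots$, Lemma B.1 gives
$$\mathbb E\Big|\sum_if_i\Big|\le CS\delta^{1/4}+CT\delta^{1/2}G^{-1/3}+CT(\delta/G)^{1/2}\sum_{\eta\le G}\eta^{1/6}.$$
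There are $O(\log(e/\delta))$ classes in this step, and the last two terms decrease geometrically in $G$. The total is at most $CS\delta^{1/6}$, which proves (2.3). □

We now pass to general test functions.

**Theorem 2.4.** *Assume (1.3) and that $\tau(T)/T\to\bar\zeta$ in probability, for a constant $\bar\zeta$. Let $\varphi$ be Borel and $\nu$-a.e. continuous, with $\varphi(0)=0$ and $\varphi(x)/x^2\to\kappa\in\mathbb R$ as $x\to0$. Suppose either that $\varphi$ is bounded, or that $\varphi(x)/x^2$ is bounded and $\mathbb EZ_1^2<\infty$. Then*
$$\hat\beta^\pi(\varphi)\xrightarrow{\ \mathbb P\ }\bar\zeta\,\breve\beta(\varphi)$$
*along any sequence of partitions with $T\to\infty$ and $\delta\to0$. The coupling is arbitrary and may change along the sequence.*

*Proof.* Suppose first that $\mathbb EZ_1^2<\infty$. We may work on $\{\tau(T)\le S\}$ with $S=KT$ and $K$ fixed.

Let $\psi$ be continuous, zero on $[-\varepsilon,\varepsilon]$, and bounded by a multiple of $x^2$. Put
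$$e(a,a'):=\Big|\psi(Z_{a'}-Z_a)-\sum_{a<u\le a'}\psi(\Delta Z_u)\Big|,\qquad y:=[Z]_{a'}-[Z]_a+\mu^2(a'-a)^2.$$
The increment $x=Z_{a'}-Z_a$ satisfies $x^2\le2y+2q(a,a')$. So if $|x|>\varepsilon$, either $x^2\le4y$ or $\varepsilon^2<x^2\le4|q|$. With a constant depending on $\psi$, it follows that
$$e\le C\big(y+\min(|q|,q^2)\big). \tag{2.6}$$
We show that $\sum_ke(\tau_{k-1},\tau_k)=o_P(T)$.

For $G\le1$, let $\Omega_j(G)$ be the supremum of the sum of $e$ over non-overlapping subintervals of $[j,j+2]$ of length at most $G$. The path is càdlàg and has finitely many jumps larger than $\varepsilon/2$ there, so $\Omega_j(G)\to0$ as $G\to0$. By (2.6) and Lemma A.1, $\Omega_j(1)$ is integrable. The cells of length at most $G$ thus contribute at most $(S+1)\mathbb E\Omega_0(G)$ in mean, and $\mathbb E\Omega_0(G)\to0$.

By (2.1), the longer cells meet on average at most $CT\delta/G^2$ of the intervals $[j,j+1]$. By (2.6) and Lemma 2.1, their mean contribution is, for any $K'\ge1$, at most
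$$CS(\delta/G)^{1/2}+CK'T\delta/G^2+CS\,\mathbb E([Z]_1-K')_+.$$
Divide by $T$, let $\delta\to0$, and then let $K'\to\infty$ and $G\to0$. This proves the claim.

The strong law for $\sum_{u\le t}\psi(\Delta Z_u)$ now gives $\hat\beta^\pi(\psi)\to\bar\zeta\beta(\psi)$. Likewise, Theorem 2.3 and the strong law for $[Z]$ give $\hat\beta^\pi(x^2)\to\bar\zeta(\sigma^2+\beta(x^2))$. Hence
$$\hat\beta^\pi(x^2f)\xrightarrow{\ \mathbb P\ }\bar\zeta\Big(\sigma^2f(0)+\int x^2f\,d\nu\Big) \tag{2.7}$$
for all bounded continuous $f$ that are constant near $0$. These functions are uniformly dense in $C_b(\mathbb R)$, so (2.7) is weak convergence in probability of finite measures. It therefore extends to bounded functions that are continuous almost everywhere for the limit measure. Take $f=\varphi/x^2$ with $f(0)=\kappa$.

If $Z$ has infinite variance and $\varphi$ is bounded, remove from $Z$ the jumps of size exceeding $K'$. This changes $\hat\beta^\pi(\varphi)$ by at most $2\|\varphi\|_\infty\bar\zeta\,\nu(|x|>K')+o_P(1)$. Apply the case just proved and let $K'\to\infty$. □

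## 3. Unfavorable couplings for clocks driven by ergodic diffusions

We now fix the law of the rate to be of the following type.

**Conditions 3.1.** *The rate is $r=g(\tilde r)$ with $g\ge0$ Lipschitz, where:*

1. *$\tilde r$ is an ergodic diffusion on an interval, with invariant law $\zeta$ and $\sup_t\mathbb E\tilde r(t)^2<\infty$. From each starting point it solves $d\tilde r=\alpha(\tilde r)dt+\gamma(\tilde r)dW$, with coefficients of linear growth.*
2. *Near some interior point $x_0$, the function $g$ is $C^1$ and $\gamma$ is continuous. Moreover $g(x_0)>0$ and $g'(x_0)\gamma(x_0)\ne0$.*

By item 1 and Itô's isometry, both $\tilde r$ and $r$ satisfy (1.3). The ergodic theorem [15, Theorem 20.14] gives $\tau(T)/T\to\bar\zeta:=\int g\,d\zeta$, so Section 2 applies. Examples are the Cox–Ingersoll–Ross process under the Feller condition, and the positive part of an Ornstein–Uhlenbeck process, each with a square-integrable initial value.

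Below, $B$ is the standard Brownian motion in the Lévy–Itô decomposition of $Z$, and $I_2$ is its double Wiener integral. We use the inequality $\|D\|_4\le3\|D\|_2$ for variables $D$ in the second chaos [14].

**Proposition 3.2.** *Assume Conditions 3.1, $\sigma>0$ and $\mathbb EZ_1^2<\infty$. There are an open interval $J\ni x_0$ and constants $c,C,\delta_0>0$ with the following property. For each $\delta\le\delta_0$ there is a coupling of $Z$ and $\tilde r$ under which, for $t_k=k\delta$ and every $T=n\delta\ge1$,*
$$V_\pi-[Z]_{\tau(T)}\ \ge\ c\,\delta^{1/6}\int_0^T\mathbf 1_J(\tilde r(t))\,dt-R_T,\qquad \mathbb E|R_T|\le CT\delta^{1/2}.$$

*Proof.* Put $N=\lceil\delta^{-1/3}\rceil$, $\ell=N\delta$ and $\rho=g(x_0)$. Note that $\ell^{3/2}/\delta\to1$ as $\delta\to0$.

*Step 1: two candidates.* Let $\tilde r^+$ and $\tilde r^-$ be independent copies of the diffusion on $[0,\ell]$, started at $x$ and independent of $Z$. Denote their rates and clocks by $r^\pm$ and $\tau^\pm$. Let $\mathcal E$ be the event that
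$$|r^\pm-\rho|<\frac\rho{10}\ \text{ on }[0,\ell],\qquad \frac{\rho\delta}4<\tau^+-\tau^-<\frac{\rho\delta}2\ \text{ on }[\ell/3,2\ell/3].$$
As $(x,\delta)\to(x_0,0)$, the process $\ell^{-1/2}(r^+-r^-)(\ell\,\cdot)$ converges in law to a nonzero multiple of Brownian motion. The paths $w$ with $\rho/4<\int_0^tw<\rho/2$ for all $t\in[1/3,2/3]$ form a nonempty open set, which has positive Wiener measure. Hence $\mathbb P(\mathcal E)\ge p>0$ for all small $\delta$ and all $x$ in an open interval $J'\ni x_0$.

Condition on the candidates. Put $u=\tau^+(\ell)\wedge\tau^-(\ell)$ and
$$Q^\pm:=\sum_{k\le N}q\big(\tau^\pm((k-1)\delta),\tau^\pm(k\delta)\big).$$
Then $\mathbb EQ^\pm=0$. Let $K^\pm(a,a')$ be the indicator that $a$ and $a'$ lie in the same cell of $\tau^\pm$. We have
$$D:=\mathbb E[Q^+-Q^-\mid B_t,\ t\le u]=\sigma^2I_2\big((K^+-K^-)\mathbf 1_{[0,u]^2}\big).$$
On $\mathcal E$, for each $k\delta\in[\ell/3,2\ell/3]$, the point $\tau^+(k\delta)$ lies in the cell $[\tau^-(k\delta),\tau^-((k+1)\delta)]$, at distance at least $\rho\delta/4$ from both ends. For small $\delta$ this cell is contained in $[0,u]$. So $K^--K^+=1$ on at least $N/4$ disjoint squares of side $\rho\delta/4$ in $[0,u]^2$. Therefore $\|D\|_2\ge c\delta N^{1/2}$.

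*Step 2: the choice.* On $\mathcal E$, let $\varsigma$ be the sign of $D-\operatorname{med}D$. The law of $D$ has no atoms, so $\varsigma$ is a fair sign given the candidates. Off $\mathcal E$, toss a fair coin for $\varsigma$. Then $\varsigma$ is independent of the candidates, and $\tilde r^\varsigma$ has the law of the diffusion started at $x$. On $\mathcal E$, still conditionally on the candidates,
$$\mathbb EQ^\varsigma=\tfrac12\mathbb E[\varsigma D]=\tfrac12\mathbb E|D-\operatorname{med}D|\ge\tfrac14\mathbb E|D|\ge\tfrac1{36}\|D\|_2.$$
Here we used $\mathbb ED=0$ and $\mathbb E|D|\ge\|D\|_2^3/\|D\|_4^2$. Off $\mathcal E$ the conditional mean is zero. Averaging over the candidates gives
$$\mathbb EQ^\varsigma\ge c\,\ell\,\delta^{1/6}\,\mathbf 1_{J'}(x). \tag{3.1}$$

*Step 3: concatenation.* Draw $\tilde r(0)$ independently of $Z$. Once $\tilde r$ is built on $[0,j\ell]$, apply Step 2 with $x=\tilde r(j\ell)$, with new candidates, and with the process $Z_{\tau(j\ell)+\cdot}-Z_{\tau(j\ell)}$.

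The choice looks at this process only up to time $u\le\tau^\varsigma(\ell)$. By induction, each $\tau(j\ell)$ is therefore a stopping time for the filtration of $Z$, enlarged at time $0$ by the auxiliary randomness. By the strong Markov property, each block starts with a fresh copy of $Z$. It follows that $\tilde r$ has the prescribed law, and that (3.1) holds conditionally on the preceding blocks.

The contribution of a block to $\sum_kq(\tau_{k-1},\tau_k)$ is bounded in absolute value by $|Q^+|+|Q^-|$. Its second moment is thus at most $CN\delta^2$, and the same is true for an incomplete last block. Subtracting the conditional means leaves a sum with $L^2$ norm at most $C(T\delta)^{1/2}$.

Choose an open interval $J\ni x_0$ and a Lipschitz function $f$ with $\mathbf 1_J\le f\le\mathbf 1_{J'}$. By (3.1), the conditional means add up to at least $c\delta^{1/6}\ell\sum_jf(\tilde r(j\ell))$. Replacing this Riemann sum by $\int_0^Tf(\tilde r(t))dt$ costs at most $C\delta^{1/6}T\ell^{1/2}\le CT\delta^{1/2}$ in mean.

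Finally, summing over the two candidates gives $\mathbb E\sum_k(M_{\tau_k}-M_{\tau_{k-1}})^2\le CT$. So the drift terms in (2.2) are at most $CT\delta^{1/2}$ in mean. □

If $\tilde r(0)=x_0$, the occupation time of $J$ is almost surely positive. The worst-case error on $[0,1]$ then has exact order $n^{-1/6}$. On long horizons, one coupling can serve for infinitely many meshes.

**Corollary 3.3.** *Under the assumptions of Proposition 3.2 there is $c'>0$ with the following property. Every sequence of regular partitions with $T\to\infty$ and $\delta\to0$ has a subsequence along which, under a single fixed coupling,*
$$\mathbb P\big(V_\pi-[Z]_{\tau(T)}\ge c'T\delta^{1/6}\big)\to1.$$

*Proof.* Choose a subsequence $(T_i,\delta_i)$ with $T_{i-1}/T_i\to0$. Use the construction with mesh $\delta_i$ on the blocks $[j\ell_i,(j+1)\ell_i]$ contained in $[T_{i-1},T_i]$. In the remaining gaps, let $\tilde r$ evolve independently of $Z$.

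For the $i$th partition, the cells preceding these blocks contribute $O_P((T_{i-1}+1)\delta_i^{1/6})$, by Theorem 2.3. The other cells are estimated as in Proposition 3.2. The ergodic theorem gives $T_i^{-1}\int_{T_{i-1}}^{T_i}\mathbf 1_J(\tilde r)\,dt\to\zeta(J)$. This limit is positive, because $\zeta$ is the normalized speed measure. □

## 4. Central limit theorems

Let $\breve\beta_2:=\sigma^2+\int x^2d\nu$. We center the realized variance at $\breve\beta_2\tau(T)$, so that the fluctuations of the clock itself do not enter.

**Theorem 4.1.** *Assume Conditions 3.1 and $\mathbb EZ_1^4<\infty$. Along a sequence of partitions with $T\to\infty$ and $\delta\to0$, consider the statement*
$$T^{-1/2}\big(V_\pi-\breve\beta_2\,\tau(T)\big)\xrightarrow{\ \mathfrak D\ }\mathcal N\Big(0,\ \bar\zeta\int x^4d\nu\Big). \tag{4.1}$$

(a) *If $T\delta^{1/3}\to0$, then (4.1) holds for every coupling.*

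(b) *If $\sigma>0$, the partitions are regular and $T\delta^{1/3}\not\to0$, then there is a coupling for which (4.1) fails.*

*Proof.* The process $Y_u=[Z]_u-\breve\beta_2u$ is a centered Lévy process with variance $\int x^4d\nu$ per unit time. Since $\tau(T)/T\to\bar\zeta$, Donsker's theorem and a random change of time [3, Section 14] show that $T^{-1/2}Y_{\tau(T)}$ converges to the law in (4.1). This step needs no independence.

The left side of (4.1) differs from $T^{-1/2}Y_{\tau(T)}$ by $T^{-1/2}(V_\pi-[Z]_{\tau(T)})$. In case (a), this is $O_P(T^{1/2}\delta^{1/6})\to0$ by Theorem 2.3.

In case (b), apply Corollary 3.3 to a subsequence on which $T\delta^{1/3}$ is bounded below. The difference then exceeds a positive constant with probability tending to one. The two sequences therefore cannot have the same limit law. □

**Remark 4.2.** If $Z$ is centered and independent of the clock, the terms $q(\tau_{k-1},\tau_k)$ are orthogonal. Then (2.1) gives $\mathbb E(V_\pi-[Z]_{\tau(T)})^2\le CT\delta$, and (4.1) needs no relation between $T$ and $\delta$. For centered $Z$, the condition $T\delta^{1/3}\to0$ is thus entirely the price of dependence.

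## 5. Optimal estimation of the integrated volatility

We now take $Z=B$, $T=1$ and $t_i=i/n$, and estimate $\tau(1)$. For $L\ge2$, let $\mathcal R_L$ be the set of functions $r:[0,1]\to[1/L,L]$ such that
$$|r(t)-r(s)|\le\omega(|t-s|),\qquad \omega(x):=L\sqrt{x\log(e/x)}.$$
Let $\mathcal P_L$ consist of all joint laws of $(B,r)$ under which $B$ is a standard Brownian motion and $r\in\mathcal R_L$. Constants may now depend on $L$.

For large $L$, the realized variance has worst-case risk at least $cn^{-1/6}$ over $\mathcal P_L$. To see this, apply Proposition 3.2 to an Ornstein–Uhlenbeck process started at $x_0$ and a function $g$ with values in $[1/2,2]$. By Lévy's modulus of continuity, $r\in\mathcal R_L$ with probability close to one, and we replace $r$ by $1$ otherwise.

Averaging reduces the effect of shifts of the grid. With $k=\lceil n^{1/3}\rceil$ and $\phi(x)=(1-|x|)_+$, define the pre-averaging statistic (cf. [13])
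$$\hat V:=\frac1{c_k}\sum_{j\in\mathbb Z}Y_j^2,\qquad Y_j:=\sum_{i=1}^n\phi\Big(\frac{i-j}k\Big)\Delta_iX,\qquad c_k:=\sum_{i\in\mathbb Z}\phi(i/k)^2.$$

**Theorem 5.1.** *For $L\ge2$ and all large $n$,*
$$\frac{c\,n^{-1/3}}{\log n}\le\inf_{\tilde V}\sup_{\mathcal P_L}\mathbb E|\tilde V-\tau(1)|\le\sup_{\mathcal P_L}\mathbb E|\hat V-\tau(1)|\le Cn^{-1/3}(\log n)^{3/2}.$$
*The infimum is over all estimators based on $X_{1/n},\dots,X_1$.*

*Proof of the upper bound.* We bound $\mathbb E\sup_\tau|\hat V(\tau)-\tau(1)|$, where the supremum is over deterministic clocks with rate in $\mathcal R_L$. Put $h=k/n$ and $\lambda=\log n$.

*Step 1: the class of clocks.* For $0<\eta\le1$, let $l=\eta^{2/3}\log^{-1/3}(e/\eta)$, so that $l\,\omega(l)\le C\eta$. Round the values of a clock on a grid of mesh $l$ to multiples of $\eta$. The second differences of the rounded values can take only boundedly many values. Hence the clocks, restricted to an interval of length $d$, have $\eta$-covering number at most
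$$\exp\big\{Cd\,\eta^{-2/3}\log^{1/3}(e/\eta)+C\log(e/\eta)\big\}. \tag{5.1}$$
If $\|\tau_1-\tau_2\|_\infty\le\eta$, averaging over intervals of length $l$ gives $\|r_1-r_2\|_\infty\le2\eta/l+2\omega(l)$. On their common domain, the inverse clocks $\theta_1,\theta_2$ differ by at most $L\eta$, and $\theta'=1/r(\theta)$. Therefore
$$|\theta_1'-\theta_2'|\le C\big(\eta\log(e/\eta)\big)^{1/3}. \tag{5.2}$$

Split the clocks into $O(n^3)$ groups, in each of which $\tau(1)$ varies by at most $n^{-3}$. In every group take an $\eta$-net for each dyadic $\eta$ between $1/(2n)$ and $1$. Summed over the groups, the nets at scale $\eta$ have log-cardinality at most $m_\eta=C(\lambda^{1/3}\eta^{-2/3}+\lambda)$.

*Step 2: chaining down to scale $1/n$.* For a fixed clock, $\hat V(\tau)-\tau(1)=I_2(K_\tau)$, where
$$K_\tau(u,v)=\Gamma\big(\lceil n\theta(u)\rceil-\lceil n\theta(v)\rceil\big)\mathbf 1_{\{u,v\le\tau(1)\}},\qquad \Gamma(d)=\frac1{c_k}\sum_j\phi\Big(\frac jk\Big)\phi\Big(\frac{j+d}k\Big).$$
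The function $\Gamma$ is bounded by $\Gamma(0)=1$, is $C/k$-Lipschitz, and vanishes for $|d|\ge2k$. Diagonalizing a symmetric kernel $K$ and applying Bernstein's inequality gives the standard bound
$$\mathbb P\big(|I_2(K)|>C(\|K\|_2\sqrt x+\|K\|_{\rm op}\,x)\big)\le2e^{-x}. \tag{5.3}$$

Take two clocks of one group at distance at most $C\eta$, with $\eta\ge1/(2n)$. On the common square, $K_{\tau_1}-K_{\tau_2}$ vanishes for $|u-v|>Ch$. By (5.2), it is bounded there by $C(\eta\lambda)^{1/3}+C/k\le C(\eta\lambda)^{1/3}$. The part outside the common square has $L^2$ norm at most $Cn^{-3/2}$. Hence, using Schur's test for the second bound,
$$\|K_{\tau_1}-K_{\tau_2}\|_2\le Ch^{1/2}(\eta\lambda)^{1/3},\qquad \|K_{\tau_1}-K_{\tau_2}\|_{\rm op}\le Ch(\eta\lambda)^{1/3}.$$
At the top scale we use $\|K_\tau\|_2\le Ch^{1/2}$ and $\|K_\tau\|_{\rm op}\le Ch$. By (5.3) and chaining, the expected maximum of $|I_2(K_\tau)|$ over the finest nets is at most
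$$C\sum_\eta(\eta\lambda)^{1/3}\big(h^{1/2}m_\eta^{1/2}+hm_\eta\big)\le Cn^{-1/3}\lambda^{3/2}.$$

*Step 3: the remainder.* Sum by parts in $Y_j$. It becomes a combination of the values $B_{\tau(i/n)}$ with $|i-j|\le k$. The coefficients are at most $1/k$ in size, except possibly that of $B_{\tau(1)}$.

Suppose two clocks differ by at most $\eta\le1/n$ on this window, which has length at most $2h$. The intervals between $\tau_1(i/n)$ and $\tau_2(i/n)$ then overlap boundedly, so
$$nk\operatorname{Var}\big(Y_j(\tau_1)-Y_j(\tau_2)\big)\le C\big(n\eta+nk|\tau_1(1)-\tau_2(1)|\big). \tag{5.4}$$
Apply (5.1) with $d=2h$ and $\eta=c\varepsilon^2/n$, and locate $\tau(1)$ to within $c\varepsilon^2/n^2$. This shows that the Gaussian family $\{(nk)^{1/2}Y_j(\tau)\}_{j,\tau}$ has $L^2$ metric entropy at most $C\varepsilon^{-4/3}\log(n/\varepsilon)$ for $\varepsilon\le1$.

For pairs of clocks of one group at distance at most $1/n$, the right side of (5.4) is bounded. Dudley's entropy bound [8] and Gaussian concentration give, with the supremum over $j$ and all such pairs,
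$$\mathbb E\sup|Y_j(\tau_1)-Y_j(\tau_2)|^2\le C\lambda/(nk).$$
Also, $|Y_j(\tau)|$ is at most the largest increment of $B$ over an interval of length $Ch$ in $[0,L]$. Thus $\mathbb E\sup Y_j(\tau)^2\le Ch\lambda$. There are $O(n)$ nonzero $Y_j$, and $c_k\ge ck$. Consequently
$$\mathbb E\sup|\hat V(\tau_1)-\hat V(\tau_2)|\le C\,\frac nk\,(h\lambda)^{1/2}\Big(\frac\lambda{nk}\Big)^{1/2}=\frac{C\lambda}k.$$
Together with Step 2, this proves the upper bound. □

*Proof of the lower bound.* We build an anticipating clock that imitates a faster independent one. Rescale time by $n$, so that observations are made at the integers. Put
$$N=\lceil C_0n^{1/3}\rceil,\qquad \epsilon=\frac{c_0}{N\log n},$$
and form $m=\lfloor n/(4N)\rfloor$ blocks of length $4N$. After the last block the rate is $1$.

Let $\chi$ be smooth, compactly supported in $(0,4)$ and equal to $1$ on $[1,3]$. Let $w\ne0$ be smooth and compactly supported in $(1,3)$. In the local time $s\in[0,4N]$ of a block, the two candidate clocks are
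$$\tau^\pm(s)=s\pm\tfrac14\chi(s/N).$$
Let $y=(y_a)_{0\le a<4N}$ be the increments of $B\circ\tau^\pm$ over $[a,a+1]$, normalized to unit variance.

*Step 1: a quadratic form that separates the two grids.* For $2N\le i\le6N$, put $\xi_i=\sqrt2\,(B_{i/2+1/4}-B_{i/2-1/4})$ and $w_i=w(i/(2N))$. The $\xi_i$ are independent standard normal variables. For $N\le a<3N$,
$$y_a=(\xi_{i(a)}+\xi_{i(a)+1})/\sqrt2,$$
where $i(a)=2a+1$ for $\tau^+$ and $i(a)=2a$ for $\tau^-$. Define
$$U:=\epsilon\sum_{i<j}(-1)^{i+1}w_iw_j\,\xi_i\xi_j.$$
For either fixed sign, direct conditioning gives
$$\mathbb E[\pm U\mid y]=\frac\epsilon2\sum_aw_{i(a)}w_{i(a)+1}(y_a^2-1)+\frac\epsilon2\sum_{a<a'}\big(w_{i(a)}-w_{i(a)+1}\big)\big(w_{i(a')}+w_{i(a')+1}\big)y_ay_{a'}.$$
The second sum has $O(N^2)$ orthogonal terms with coefficients $O(\epsilon/N)$. Put $e_a=\epsilon\int_a^{a+1}w(s/N)^2ds$ and $\Lambda=\frac12\sum_ae_a(y_a^2-1)$. Then $\|\mathbb E[\pm U\mid y]-\Lambda\|_2\le C\epsilon$.

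Let $\bar U$ be $U$ clipped to $[-1,1]$. Since $\|U\|_2\le Cc_0/\log n$, the bound (5.3) gives $\|U-\bar U\|_2\le C\epsilon$ if $c_0$ is small. Hence
$$\|\mathbb E[\pm\bar U\mid y]-\Lambda\|_2\le C\epsilon. \tag{5.5}$$

*Step 2: the two laws.* Under $P_1$, given $B$, each block independently uses $\tau^\pm$ with probability $(1\pm\bar U)/2$. Under $P_0$, the signs are fair coins independent of $B$, and $\epsilon w(s/N)^2$ is added to the rate in each block.

In the original time scale, all these rates are within $C/N$ of $1$ and are $Cn/N^2$-Lipschitz. They belong to $\mathcal R_L$ if $C_0$ is large. In that scale, $\tau(1)=1$ under $P_1$, while under $P_0$ it is a constant at least $1+c\epsilon$.

We may reveal the signs to the statistician. The blocks are i.i.d. under both laws. Let $\mathbb Q$ be the product of a fair sign and the standard Gaussian law of $y$. With respect to $\mathbb Q$, one block has density $p_1=1+\mathbb E[\pm\bar U\mid y]$ under $P_1$.

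Under $P_0$, with the same normalization, the $y_a$ are independent centered normal variables with variances $1+e_a$. The corresponding density $p_0$ satisfies
$$\|p_0-1-\Lambda\|_2^2=\prod_a(1-e_a^2)^{-1/2}-1-\tfrac12\sum_ae_a^2\le C(N\epsilon^2)^2\le C\epsilon^2.$$
With (5.5), this gives $\|p_1-p_0\|_2\le C\epsilon$. Since $\|\Lambda\|_4^4\le C(N\epsilon^2)^2$, Markov's inequality also gives $\mathbb Q(p_0<1/2)\le C\epsilon^2$. Therefore
$$\int(\sqrt{p_1}-\sqrt{p_0})^2d\mathbb Q\le2\|p_1-p_0\|_2^2+\|p_1-p_0\|_2\,\mathbb Q(p_0<1/2)^{1/2}\le C\epsilon^2.$$
The squared Hellinger distance between the two laws of the data is thus at most $Cm\epsilon^2\le C/\log^2n\to0$. Le Cam's two-point bound [20, Chapter 2] shows that every estimator has risk at least $c\epsilon$ under one of them. □

**Remark 5.2.** We do not determine the power of the logarithm in Theorem 5.1. Also, its lower bound is over the class $\mathcal P_L$. Unlike in Proposition 3.2, the law of the rate is not a prescribed diffusion law.

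## Appendix A: Maximal inequalities for the quadratic remainder

Here $M$ is a centered square-integrable Lévy process, $M(a,a'):=M_{a'}-M_a$, and constants depend only on an upper bound for $\mathbb EM_1^2$.

**Lemma A.1.** (i) *For every bounded interval $I\subset[0,\infty)$,* $\ \mathbb EF(I)^2\le C|I|^2$.

(ii) *If $0\le a\le a'\le a+G$ and $0<\eta\le G$, then*
$$\mathbb E\sup|q(x,x')-q(a,a')|^2\le CG\eta,$$
*where the supremum is over $0\le x\le x'$ with $|x-a|\le\eta$ and $|x'-a'|\le\eta$.*

*Proof.* We have $\mathbb Eq(x,x')^2=2(\mathbb EM_1^2)^2(x'-x)^2$ and, for $x\le z\le x'$,
$$q(x,x')=q(x,z)+q(z,x')+2M(x,z)M(z,x'). \tag{A.1}$$
Both $q$ and $M(\cdot,\cdot)$ are martingales in the right endpoint, and reversed martingales in the left endpoint.

(i) For a dyadic subinterval $I'$ of $I$, let $\Phi(I')$ be the supremum of $|q|$ over the subintervals of $I'$ that contain its midpoint. By (A.1), Doob's inequality and the independence of the two halves, $\mathbb E\Phi(I')^2\le C|I'|^2$.

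Each nondegenerate subinterval of $I$ contains in its interior the midpoint of the smallest dyadic interval that includes it. Non-overlapping intervals therefore correspond to different dyadic intervals. Hence $F(I)^2\le\sum_{I'}\Phi(I')^2$, and $\sum_{I'}|I'|^2=2|I|^2$.

(ii) If $a'-a\le2\eta$, apply (i) to an interval of length at most $4\eta$. Otherwise put $z=a+\eta$ and $z'=a'-\eta$. By (A.1),
$$q(x,x')-q(z,z')=q(x,z)+q(z',x')+2M(x,z)M(z,z')+2M(z,z')M(z',x')+2M(x,z)M(z',x').$$
By Doob's inequality and independence, the supremum of each term has second moment at most $CG\eta$. □

## Appendix B: Chaining for a dependent parameter

The following is Ossiander's argument [17], with Shannon entropies in place of logarithms of bracketing numbers.

Let $\omega_1,\dots,\omega_N$ be independent random elements, and let $\theta$ be a random element that may depend on them in any way. For a function $g_i(\theta,\omega_i)$, let $Pg_i$ denote its integral with respect to the law of $\omega_i$, with $\theta$ held fixed. Put $\mathbb Sg:=\sum_i(g_i-Pg_i)$.

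**Lemma B.1.** *Let $f_i=f_i(\theta,\omega_i)$ satisfy $Pf_i=0$. Let $A_0$ be constant, and let $A_1,A_2,\dots$ be successively finer discrete functions of $\theta$ with $\mathsf H(A_j)+1\le h_j$. Suppose that $D_{i,j}=D_{i,j}(A_j,\omega_i)$ bounds the oscillation of $f_i(\cdot,\omega_i)$ on the current atom of $A_j$, and that $2|f_i|\le D_{i,0}$. If $\mathbb E\sum_iPD_{i,j}^2\le v_j$ with $v_j>0$, then*
$$\mathbb E\Big|\sum_if_i\Big|\le C\sum_{j\ge0}(v_jh_{j+1})^{1/2},$$
*where $C$ is an absolute constant.*

*Proof.* First let $A$ be a discrete function of $\theta$ with probabilities $p(a)$, and let $g_i=g_i(A,\omega_i)$ satisfy $|g_i|\le c$. For a fixed value $a$, put
$$W(a):=\frac{|\mathbb Sg(a)|}{2c}-\frac{\sum_iPg_i(a)^2}{4c^2}.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{W(a)}\le2$. Hence
$$\mathbb E\big[p(A)e^{W(A)}\big]\le\sum_ap(a)\,\mathbb Ee^{W(a)}\le2.$$
Jensen's inequality gives $\mathbb EW(A)\le\mathsf H(A)+\log2$, so
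$$\mathbb E|\mathbb Sg|\le2c\,(\mathsf H(A)+1)+\frac1{2c}\,\mathbb E\sum_iPg_i^2. \tag{B.1}$$

We may assume that the series in the statement converges and, by taking running minima, that $D_{i,j}$ decreases in $j$. Let $f_{i,0}=0$. For $j\ge1$, let $f_{i,j}$ be $f_i$ evaluated at a fixed representative of the current atom of $A_j$. Then $|f_i-f_{i,j}|$ and $|f_{i,j+1}-f_{i,j}|$ are at most $D_{i,j}$.

Put $c_j=(v_j/h_{j+1})^{1/2}$ and $E_{i,j}=\mathbf 1\{D_{i,l}\le c_l\text{ for all }l<j\}$. For each $J\ge1$,
$$f_i=\sum_{j<J}(f_{i,j+1}-f_{i,j})E_{i,j+1}+\sum_{j<J}(f_i-f_{i,j})(E_{i,j}-E_{i,j+1})+(f_i-f_{i,J})E_{i,J}.$$
We apply $\mathbb S$ to each term, noting that $\mathbb Sf=\sum_if_i$.

The $j$th term of the first sum depends on $\theta$ only through $A_{j+1}$, and it is bounded by $c_j$. By (B.1), it contributes at most $C(v_jh_{j+1})^{1/2}$.

The $j$th term of the second sum is dominated by $g_i:=D_{i,j}E_{i,j}\mathbf 1\{D_{i,j}>c_j\}$. It therefore contributes at most $\mathbb E\,\mathbb Sg+2\,\mathbb E\sum_iPg_i$. Here
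$$\mathbb E\sum_iPg_i\le v_j/c_j=(v_jh_{j+1})^{1/2}.$$
For $j=0$ we have $\mathbb E\,\mathbb Sg=0$. For $j\ge1$, the function $g_i$ depends on $\theta$ only through $A_j$, and $g_i\le\min(c_{j-1},D_{i,j-1})$. So (B.1) gives $\mathbb E|\mathbb Sg|\le C(v_{j-1}h_j)^{1/2}$.

The last term contributes at most $2Nc_{J-1}$, which tends to zero as $J\to\infty$. □
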